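# Scheduling Decentralized Gains on the Global State: A Sharp √5 Bound for Separable Quadratic Contraction of Interval Type-2 Takagi-Sugeno Large-Scale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fuzzy predictive controller is often called decentralized when each input has the form $u_i=K_ix_i$, even if the gain or its type-reduction weights depend on the state of the whole network. This paper determines how much that dependence can be worth. We consider interval type-2 (IT2) Takagi-Sugeno (T-S) subsystems with local premise variables and rule-independent linear interconnections. Suppose that globally scheduled gains contract a sum of local quadratic functions at rate $\gamma$ in norm. Then a convex program using only the subsystem's own state and model achieves rate $\sqrt5\,\gamma$, for any number of subsystems and rules. The result extends to an $H_\infty$ dissipation inequality with input constraints. The factor $\sqrt5$ is optimal already for two rules. If more rules are allowed, even nonlinear local controllers with memory cannot improve it while keeping overshoot and disturbance gain bounded uniformly over networks. Ordinary one-step local min-max control has worst-case factor 3.

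**Keywords:** Large-scale systems, Interval type-2 fuzzy systems, Model predictive control, Performance limits.

## 1. Introduction

Large-scale plants are controlled in a decentralized way because collecting all measurements at every sampling instant is costly. For a constant linear controller, decentralization means that the gain is block diagonal. For a controller that changes its gains online, the two notions separate. The gain can stay block diagonal while its entries carry information from the entire plant.

This possibility arises in IT2 fuzzy control, where uncertain membership grades are described by lower and upper bounds [2], [3]. It also arises in robust model predictive control (MPC), where a gain is recomputed at each step [4], [5]. Sarbaz, Zamani, Manthouri and Ibeas [1] combine both techniques for large-scale systems. Each input in [1] is a fuzzy gain times the local state. The gains are optimized online, and the type-reduction weights are written as nonlinear functions of the full state, with the aim of reducing conservativeness. This suggests a question: how much better than a truly local controller can any controller of this form be?

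Several lines of research are related. Separable terminal costs for distributed MPC are constructed in [6], and robust designs with local information exchange in [7]. Competitive ratios for designs with limited *model* information are found in [8] and [9], for exactly known linear plants in which each controller measures every subsystem that affects it. The closest mathematical result known to us belongs to operator theory [10]; see also [11]. It says that the distance from a matrix to the block diagonal matrices is at most twice the largest norm of an off-diagonal corner. This gives a factor 2 for our question when the plant is linear, exactly known, fully actuated and unconstrained. We use the random-subset averaging behind that estimate. With uncertain memberships, however, the factor 2 is false, and the obvious local controller does not attain the correct factor.

To our knowledge, the question has not been studied for uncertain networks. The contributions, all for separable quadratic certificates of the scheduled law, are as follows: (1) An explicit local MPC is within a factor $\sqrt5$ of every scheduled law. (2) No memoryless local law improves this factor, even with different local Lyapunov matrices. (3) Memory does not improve it if the transient bounds must be uniform over networks. (4) For rule-independent input matrices, the exact dependence on the size of the membership uncertainty is found. (5) For rule-dependent interconnections and constant membership bounds, the optimal factor for memoryless local laws is 3.

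Section 2 describes the model and the controller classes. Section 3 states the results and the algorithm. Section 4 gives two examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Useful definitions and lemmas

*Definition 1:* $\|\cdot\|$ denotes the Euclidean or spectral norm. Given positive definite matrices $P_1,\dots,P_N$, put

$$\langle p,q\rangle_i=p^TP_iq,\qquad |p|_i^2=\langle p,p\rangle_i,\qquad V(x)=\sum_{i=1}^N|x_i|_i^2 .$$

The following is the standard optimality condition for a proximal step [12].

*Lemma 1:* Let $H(u,y)$ be convex on a convex set, and let $(u^*,y^*)$ minimize $H(u,y)+\frac c2|y|_i^2$ there, with $c>0$. Then every $(u,y)$ in the set satisfies

$$H(u^*,y^*)\le H(u,y)+c\langle y^*,y-y^*\rangle_i. \tag{1}$$

*Proof:* Compare the minimizer with $(1-t)(u^*,y^*)+t(u,y)$, use convexity, divide by $t$, and let $t\downarrow0$. ∎

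### 2.2 System description

As in [1], subsystem $i$ has rules $l=1,\dots,r_i$:

$$S_i^l:\begin{cases}\textbf{IF } z_{i1}\text{ is }\tilde F_{i1}^l\text{ and}\dots\text{and }z_{ig}\text{ is }\tilde F_{ig}^l\\ \textbf{THEN } x_i^+=A_i^lx_i+B_i^lu_i+E_i^ld_i+\sum_{j\ne i}g_{ij}x_j .\end{cases}$$

We assume that the premise vector $z_i$ is a function of $x_i$. The lower and upper membership grades define the *footprint*

$$W_i(x_i)=\Big\{w\ge0:\ \sum_lw^l=1,\ \ \underline w_i^l(z_i)\le w^l\le\overline w_i^l(z_i)\Big\},$$

which is assumed nonempty. Write $A_i(w)=\sum_lw^lA_i^l$, and similarly for $B_i$ and $E_i$. The plant is

$$x_i^+=A_i(w_i)x_i+B_i(w_i)u_i+E_i(w_i)d_i+v_i(x),\qquad v_i(x)=\sum_{j\ne i}g_{ij}x_j. \tag{2}$$

Any $w_i\in W_i(x_i)$ and $d_i\in D_i=\{d:\|d\|\le\eta_i\}$ may occur, independently across subsystems and times. The input set $U_i$ is a compact box containing 0, or the whole space.

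*Definition 2:* A *scheduled law* is a feedback of the form

$$u_i=K_i(x)\,x_i\in U_i, \tag{3}$$

with arbitrary dependence of $K_i$ on the global state. Equivalently, it is any admissible feedback such that $u_i=0$ whenever $x_i=0$. A *local law* has the form $u_i=\kappa_i(x_i)$. A *local controller with memory* has the form $u_i(k)=\kappa_{i,k}(x_i(0),\dots,x_i(k))$. No regularity is required of these maps.

*Remark 1:* The class (3) contains every fuzzy controller $u_i=\sum_lh_i^l(x)k_i^l(x)x_i$, however its weights and gains are computed. The matrix inequalities in [1] ask each computed gain to work at all states, so they use only part of this freedom.

### 2.3 Model predictive control

Take $Q_i,R_i\succeq0$, $\tau_i\ge0$, and the stage cost

$$\psi_i(x_i,u_i,d_i)=x_i^TQ_ix_i+u_i^TR_iu_i-\tau_id_i^Td_i .$$

Let $\Omega=\{x:V(x)\le\xi\}$, where $0<\xi\le\infty$. The matrices $P_i$ are fixed in time.

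*Definition 3:* A law has *level* $\gamma>0$ if, for all $x\in\Omega$ and all admissible $w$ and $d$,

$$\gamma^{-2}V(x^+)-V(x)\le-\sum_{i=1}^N\psi_i(x_i,u_i,d_i). \tag{4}$$

When $Q_i=R_i=0$, $d=0$, $\xi=\infty$ and the inputs are unconstrained, (4) reads $V(x^+)\le\gamma^2V(x)$. We then call $\gamma$ a *contraction rate*.

For $\gamma=1$, (4) is the non-strict form of the terminal cost condition (21) of [1].

## 3. Main results

Table 1 collects the notation.

| notation | definition | notation | definition |
|---|---|---|---|
| $N$ | Number of subsystems | $W_i$ | Footprint |
| $\gamma$ | Level of the scheduled law | $v_i$ | Interconnection term |
| $\rho$ | Level or decay rate of a local controller | $y$ | Fictitious input |

Table 1. Notation

### 3.1 A local controller within a factor √5

Define the worst one-step cost with a fictitious additive input $y$:

$$F_i(x_i;u,y)=\max_{w\in W_i(x_i),\,d\in D_i}\Big\{\gamma^{-2}\big|A_i(w)x_i+B_i(w)u+E_i(w)d+y\big|_i^2+\psi_i(x_i,u,d)\Big\}. \tag{5}$$

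This function is convex in $(u,y)$, and taking $d=0$ shows that it is nonnegative. Subsystem $i$ solves

$$\min_{u\in U_i,\ y}\ \ F_i(x_i;u,y)+\frac{1}{2\gamma^2}|y|_i^2, \tag{6}$$

applies $u$, and discards $y$.

*Lemma 2:* Suppose that a scheduled law has level $\gamma$. Then for each $x\in\Omega$ there are $\bar u_i\in U_i$ with

$$\sum_{i=1}^N\Big\{F_i\big(x_i;\bar u_i,\tfrac12v_i(x)\big)+\frac1{4\gamma^2}|v_i(x)|_i^2\Big\}\le V(x). \tag{7}$$

*Theorem 1:* Consider system (2), and suppose that some scheduled law has level $\gamma$. Then (6) has a minimizer, and every local law obtained from its minimizers has level $\sqrt5\,\gamma$, with the same $P_i$, $Q_i$, $R_i$, $\tau_i$, $U_i$, $D_i$ and $\Omega$.

**Proof.** See **Appendix A** for both statements.

*Remark 2:* Problem (6) does not involve the scheduled law, the matrices $g_{ij}$, or any other subsystem. For contraction rates, $\gamma$ cancels from (6) as well.

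### 3.2 Optimality of the factor

*Theorem 2:* Let $a,b>0$ and $\gamma>\sqrt{a^2+b^2}$. There is a system (2) with two rules per subsystem, $A_i^1=aI$, $A_i^2=-aI$, $B_i^l=I$, and constant footprints, such that:

(i) For $P_i=I$, a scheduled law with $\|u_i\|\le(a+b)\|x_i\|$ has contraction rate $\gamma$.

(ii) Whatever $P_i\succ0$ are chosen, no local law has contraction rate below $a+2b$.

Taking $b=2a$ shows that $\sqrt5$ cannot be reduced in Theorem 1.

**Proof.** See **Appendix B**.

*Remark 3:* Theorem 2 leaves open that local controllers could do better over several steps. They might estimate the interconnection from past data, or signal to each other through the plant. The next theorem covers such controllers and imposes no Lyapunov function on them.

*Theorem 3:* Let $\gamma>0$, $0<\rho<\sqrt5\,\gamma$ and $M\ge1$. There is a system (2) with $P_i=B_i^l=E_i^l=I$, $\eta_i=1$, constant footprints and unconstrained inputs, such that:

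(i) A scheduled law with bounded gains has contraction rate $\gamma$.

(ii) No local controller with memory guarantees

$$\|x(k)\|\le M\Big(\rho^k\|x(0)\|+\max_{t<k}\|d(t)\|\Big),\qquad k\ge1, \tag{8}$$

for all admissible grades, all $\|x(0)\|\le1$ and all $\|d(t)\|\le1$.

**Proof.** See **Appendix C**.

*Remark 4:* For these systems, $1/\sqrt5$ is therefore a threshold. If $\gamma<1/\sqrt5$, Theorem 1 gives (8) with $\rho=\sqrt5\gamma$ and $M=1/(1-\rho)$ on every network. If $\gamma>1/\sqrt5$, no bound valid for all networks exists, even with $\rho=1$. The network in Theorem 3 depends on $M$ and has many rules. We do not claim that one fixed network defeats every stabilizing controller.

### 3.3 The role of the membership uncertainty

*Theorem 4:* Suppose that $B_i^l=B_i$ for all $l$, and that a scheduled law has contraction rate $\gamma$. Suppose also that each set $\{A_i(w)x_i:w\in W_i(x_i)\}$ lies in a $|\cdot|_i$-ball of radius $\delta|x_i|_i$, where $0<\delta\le\gamma/\sqrt5$. Then some local law has contraction rate

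$$\delta+2\sqrt{\gamma^2-\delta^2}. \tag{9}$$

For each such $\gamma$ and $\delta$, no smaller number works for all these systems.

Thus the factor rises from the classical value 2 to $\sqrt5$ as the footprint widens. Next, consider the ordinary one-step min-max law

$$u_i\in\arg\min_u\ \max_{w\in W_i(x_i)}|A_i(w)x_i+B_i(w)u|_i. \tag{10}$$

*Theorem 5:* (i) If a scheduled law for (2) has contraction rate $\gamma$, then (10) has contraction rate $3\gamma$. This remains true for rule-dependent interconnections $g_{ij}(w_i)=\sum_lw_i^lg_{ij}^l$, provided that the footprints are constant.

(ii) In the latter class, for every $C<3$ there is a system with a scheduled law of contraction rate $\gamma$ for which no local law has contraction rate $C\gamma$, whatever $P_i\succ0$ it uses.

**Proof.** See **Appendix D** for Theorems 4 and 5.

Example 1 shows that (10) loses the full factor 3 even for rule-independent interconnections.

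### 3.4 Control algorithm

The expression maximized in (5) is convex in $w$, so only the vertices of $W_i(x_i)$ matter. Let $\eta_i>0$. The S-lemma [13] states that a quadratic function $f$ is nonnegative on $D_i$ exactly when $f(d)\ge\lambda(\eta_i^2-\|d\|^2)$ for some $\lambda\ge0$ and all $d$. With a Schur complement, this turns (6) into Step 2 below.

**Algorithm**

**Step 1:** Measure $x_i(k)$ and list the vertices of $W_i(x_i(k))$.

**Step 2:** Minimize $t+u^TR_iu+|y|_i^2/(2\gamma^2)$ over $t$, $y$, $u\in U_i$ and $\lambda_w\ge0$, subject to

$$\begin{bmatrix}t-\lambda_w\eta_i^2&\star&\star\\0&(\tau_i+\lambda_w)I&\star\\A_i(w)x_i(k)+B_i(w)u+y&E_i(w)&\gamma^2P_i^{-1}\end{bmatrix}\succeq0\quad\text{for every vertex }w.$$

**Step 3:** Apply $u_i(k)=u$, advance $k$, and return to Step 1.

*Theorem 6:* Suppose that a scheduled law has level $\gamma$, that $\rho=\sqrt5\gamma<1$, and that $\rho^2(\xi+\sum_i\tau_i\eta_i^2)\le\xi$ if $\xi$ is finite. Then the algorithm is always feasible and $\Omega$ is robustly positively invariant. For $x(0)\in\Omega$, the closed loop satisfies the input-to-state stability estimate

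$$V(x(k))\le\rho^{2k}V(x(0))+\frac{\rho^2}{1-\rho^2}\max_{t<k}\sum_i\tau_i\|d_i(t)\|^2$$

and the $H_\infty$ bound $\sum_{t<k}\sum_i\psi_i(t)\le V(x(0))$.

*Proof:* Problem (6) has a minimizer at every state. On $\Omega$, Theorem 1 gives $V(x^+)\le\rho^2(V(x)+\sum_i\tau_i\|d_i\|^2)$. This proves invariance and, by iteration, the first estimate. Since $\rho<1$, it also gives $V(x^+)-V(x)\le-\sum_i\psi_i$. Summing over time proves the second. ∎

## 4. Numerical example

Both examples use scalar subsystems, $P_i=1$, membership bounds 0 and 1, and no disturbances. They can be checked by hand.

*Example 1:* Let $N=41$, $A_i^1=A_i^2=0.4$, $B_i^1=0.2$, $B_i^2=1$ and $g_{ij}=-0.02$. The open-loop matrix is symmetric with eigenvalues $-0.4$ and $0.42$. Hence $u=0$ is a scheduled law with contraction rate $0.42$.

The min-max law (10) is $u_i=-\frac23x_i$. Under rule 2 it multiplies the state $(1,\dots,1)$ by $-16/15$, so it destabilizes the network.

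Problem (6) gives $u_i=-\frac6{17}x_i$ and $y=-\frac{16}{85}x_i$, with multipliers $5/6$ and $1/6$ on the two rules. The closed-loop matrix is symmetric. Its diagonal entries lie in $[4/85,28/85]$, and its off-diagonal part has eigenvalues $-0.8$ and $0.02$. It therefore has contraction rate $64/85\approx0.753$, within the guarantee $0.42\sqrt5\approx0.939$.

*Remark 5:* More generally, take $A_i^l=1$, $B_i^1=\beta\in(0,1)$, $B_i^2=1$ and $g_{ij}=-2/(N-1)$. Zero input has rate $1+2/(N-1)$, while (10) produces the eigenvalue $-1-2/(1+\beta)$. The ratio of their moduli tends to 3 as $N\to\infty$ and $\beta\to0$. So Theorem 1 would be false without the fictitious input.

*Example 2:* Let $N=2$, $A_i^1=0.6$, $A_i^2=-0.6$, $B_i^l=1$ and $g_{12}=g_{21}=0.6$. Let $u_1$ be $-0.6x_2$ clipped to $[-1.2|x_1|,1.2|x_1|]$, and define $u_2$ symmetrically. Then $|x_i^+|\le0.6\max(|x_1|,|x_2|)$, so this scheduled law has rate $0.6\sqrt2\approx0.849$.

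For a local law, fix $x_1=\pm1$. The worst value of $(x_1^+)^2$, averaged over $x_2=\pm1$, is at least $1.2^2$. The same holds for subsystem 2. Hence no local law has contraction rate below $1.2$, for any $P_1,P_2$. Scheduling can thus decide whether a separable quadratic certificate of stability exists.

## 5. Conclusion

For IT2 T-S networks with rule-independent interconnections, scheduling block diagonal gains on the global state improves a fixed separable quadratic certificate by at most $\sqrt5$. This constant is optimal, and a local convex program attains it. The comparison is with gains of the form (3), and does not extend to unrestricted centralized feedback. The extremal networks are large and densely connected. The best constants for a prescribed graph or subsystem order are not determined here.

## Appendix A.

*Proof of Lemma 2:* Fix $x\in\Omega$. Let $S$ contain each index independently with probability $1/2$. Let $x^S$ agree with $x$ on $S$ and vanish elsewhere. Then $x^S\in\Omega$.

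Apply (4) at $x^S$, choosing the uncertainty separately in each subsystem.

- For $i\in S$, the footprint is still $W_i(x_i)$. Choose $(w_i,d_i)$ attaining the maximum in (5).
- For $i\notin S$, choose $d_i=0$. The local state and input vanish, so the successor is $v_i(x^S)$ and $\psi_i=0$.

This gives

$$\sum_{i\in S}F_i\big(x_i;u_i(x^S),v_i(x^S)\big)+\gamma^{-2}\sum_{i\notin S}|v_i(x^S)|_i^2\le V(x^S). \tag{A.1}$$

The vector $v_i(x^S)$ is independent of the event $i\in S$ and has mean $v_i(x)/2$. Also $\mathbb E\,V(x^S)=V(x)/2$. Set $\bar u_i=\mathbb E[u_i(x^S)\mid i\in S]\in U_i$. Take expectations in (A.1), apply Jensen's inequality conditionally on $i\in S$ and on $i\notin S$, and multiply by 2. The result is (7). ∎

*Proof of Theorem 1:* The objective in (6) is continuous and at least $|y|_i^2/(2\gamma^2)$, so a minimizer exists for compact $U_i$. For unconstrained inputs, the objective is constant along the subspace

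$$\{u:R_iu=0,\ B_i(w)u=0\text{ for all }w\in W_i(x_i)\}.$$

It is coercive when $u$ is restricted to the orthogonal complement, so a minimizer exists again.

Fix $x\in\Omega$, put $c=\gamma^{-2}$, and suppress the index $i$ and the argument $x_i$. Let $(u^*,y^*)$ solve (6). Lemma 1 at the point $(\bar u,v/2)$ gives

$$F(u^*,y^*)\le F(\bar u,v/2)+\tfrac c2\langle y^*,v\rangle-c|y^*|^2 .$$

Add $\frac c4|v-y^*|^2$ to both sides. The cross terms cancel, leaving

$$F(u^*,y^*)+\tfrac c4|v-y^*|^2\le F(\bar u,v/2)+\tfrac c4|v|^2-\tfrac{3c}4|y^*|^2. \tag{A.2}$$

For admissible $w,d$, let $f=A(w)x_i+B(w)u^*+E(w)d$. Then $x_i^+=(f+y^*)+(v-y^*)$. The inequality $\frac15|p+q|^2\le|p|^2+\frac14|q|^2$ and definition (5) give

$$\tfrac c5|x_i^+|^2+\psi_i\le F(u^*,y^*)+\tfrac c4|v-y^*|^2. \tag{A.3}$$

Combine (A.3) with (A.2), sum over $i$, and use (7). This yields (4) with $5\gamma^2$ in place of $\gamma^2$. ∎

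## Appendix B.

All three lower-bound constructions use the following network. Let $\mathcal G$ be the group of $n\times n$ signed permutation matrices. For an integer $J\ge2$, take one subsystem of order $n$ for each tuple

$$i=(O_{i1},\dots,O_{iJ})\in\mathcal G^J .$$

Write $\mathbb E_i$ for the average over subsystems. Under this average the $O_{im}$ are independent and uniform on $\mathcal G$. Define

$$\|x\|_*^2=\mathbb E_i\|x_i\|^2,\qquad c_m(x)=\mathbb E_i\,O_{im}^Tx_i,\qquad(\Pi_mx)_i=O_{im}c_m(x).$$

Since $\mathbb E_iO_{im}^TO_{im'}=0$ for $m\ne m'$, the $\Pi_m$ are mutually orthogonal projections. Put $\Pi=\sum_m\Pi_m$. Then

$$\sum_m\|c_m(x)\|^2=\|\Pi x\|_*^2\le\|x\|_*^2,\qquad\|x-2\Pi x\|_*=\|x\|_* .$$

*Lemma 3:* Let $p$ lie in the range of $\Pi$, and put $s=\|p\|_*$.

(a) $\mathbb E_i(\|p_i\|^2-s^2)^2\le2s^4/n$.

(b) If $s=\|\Pi x\|_*$, there are $\zeta_i\ge0$ with $\mathbb E_i\zeta_i^2\le32\|x\|_*^2/n$ and

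$$2\|p_i\|-\|x_i\|\le\|(x-2\Pi x)_i\|+\zeta_i. \tag{B.1}$$

*Proof:* Write $p_i=\sum_mO_{im}c_m$, so that $s^2=\sum_m\|c_m\|^2$ and

$$\|p_i\|^2-s^2=2\sum_{m<m'}(O_{im}c_m)^TO_{im'}c_{m'} .$$

The summands are uncorrelated, by symmetry under $O_{im}\mapsto-O_{im}$. Each has second moment $\|c_m\|^2\|c_{m'}\|^2/n$. This proves (a).

It follows that $\mathbb E_i(\|p_i\|-s)^2\le2s^2/n$. In case (b) the same holds for $\Pi x$. Take $\zeta_i=2\big|\|p_i\|-\|(\Pi x)_i\|\big|$ and use the triangle inequality. ∎

Now consider a plant

$$x_i^+=\Delta_ix_i+u_i+2b\,p_i(x),\qquad\|\Delta_i\|\le a, \tag{B.2}$$

where $p(x)$ lies in the range of $\Pi$ and $\|p(x)\|_*=\|\Pi x\|_*$. Let $u_i$ be the point nearest to $-2bp_i(x)$ in the ball of radius $(a+b)\|x_i\|$ about 0. This is a scheduled law with bounded gains, and

$$\|x_i^+\|\le\max\big\{a\|x_i\|,\ b(2\|p_i\|-\|x_i\|)\big\}.$$

By (B.1), for $P_i=I$ it has contraction rate

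$$\Big(a^2+b^2\big(1+\sqrt{32/n}\big)^2\Big)^{1/2}, \tag{B.3}$$

which does not depend on $J$.

*Proof of Theorem 2:* Take $J=2$, rules $\Delta_i=\pm aI$, and $p(x)=(\Pi_1-\Pi_2)x$. Thus

$$g_{ij}=\frac{2b}N\big(O_{i1}O_{j1}^T-O_{i2}O_{j2}^T\big),$$

which vanishes for $j=i$. Part (i) follows from (B.3) for large $n$.

For (ii), let $\mathcal E$ be the set of signed coordinate vectors, and let $e\in\mathcal E$. At the state $x_i=O_{i1}e$ we have $p(x)=x$, and rule 1 gives $x_i^+=\kappa_i(x_i)+(a+2b)x_i$. At the state $x_i=O_{i2}e$ we have $p(x)=-x$, and rule 2 gives $x_i^+=\kappa_i(x_i)-(a+2b)x_i$.

Each $O_{im}$ permutes $\mathcal E$. Sum over both families of states and use the parallelogram law. For any $P_i$,

$$\sum V(x^+)=2\sum_i\sum_{e\in\mathcal E}\Big(|\kappa_i(e)|_i^2+(a+2b)^2|e|_i^2\Big)\ge(a+2b)^2\sum V(x).$$

Hence every contraction rate is at least $a+2b$. ∎

## Appendix C.

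*Proof of Theorem 3:* The plant will move the state through a chain of directions that the controllers cannot anticipate. Chains of hidden directions are a familiar device in oracle lower bounds for optimization [14].

**Step 1: The plant.** Choose $b=2a$ so that $\lambda=a+2b$ satisfies $\rho<\lambda<\sqrt5\gamma$. Then $\sqrt{a^2+b^2}<\gamma$. Fix $a'>a$ and $n$ so that (B.3), with $a'$ in place of $a$, is at most $\gamma$. Fix finitely many matrices of norm at most $a'$ whose convex hull contains every matrix of norm at most $a$. Use them as the rules for $\Delta_i$, with membership bounds 0 and 1.

With indices $m$ taken modulo $J$, set

$$x_i^+=\Delta_ix_i+u_i+d_i+2b\,p_i(x),\qquad p_i(x)=\sum_mO_{im}c_{m-1}(x). \tag{C.1}$$

The part of $2bp_i(x)$ that depends on $x_i$ is included in $A_i^l$, so this is a system (2). Part (i) follows from (B.3) for every $J$.

Suppose that a local controller with memory guarantees (8). Rescaling $x$, $u$ and $d$ by $\sqrt N$, we may use $\|\cdot\|_*$ throughout (8). We derive a contradiction for large $J$. All constants below are independent of $J$ and of the controller.

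**Step 2: The constants.** Choose $L$, and then $\epsilon\in(0,1/2]$, such that

$$\lambda^L-3\epsilon\sum_{k<L}\lambda^k>M(\rho^L+2\epsilon). \tag{C.2}$$

Let $J>L$. By (8), admissible states up to time $L$ have norm at most $C_0=M(\max(1,\rho)^L+1)$. Continuing a trajectory with $\Delta_i=0$ and $d=0$ shows that inputs before time $L$ have norm at most $C_1=(1+2b)C_0$.

Let $q$ round each coordinate to the nearest point of a finite grid. Choose the grid so that $\|q(p)-p\|_*\le\epsilon$ for every $p$ in the range of $\Pi$ with $\|p\|_*\le2bC_0$. This is possible independently of $J$. Indeed, a grid of spacing $\mu$ on $[-T,T]$ has squared error at most $n\mu^2+\mathbb E_i\|p_i\|^4/T^2$, and Lemma 3(a) gives $\mathbb E_i\|p_i\|^4\le3\|p\|_*^4$.

**Step 3: The trajectories.** Fix a unit vector $e$. For each residue $h$ modulo $J$, start from $x_i^h(0)=O_{ih}e$. At time $k<L$, put

$$y_i^h(k)=q\Big(2b\sum_{m\notin\{h+k+2,\dots,h+L\}}O_{im}c_{m-1}(x^h(k))\Big).$$

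Choose $d^h(k)=y^h(k)-2b\,p(x^h(k))$. Choose $\Delta_i$ of norm at most $a$ that maps $x_i^h(k)$ to $a\|x_i^h(k)\|O_{i,h+k+1}e$. Then

$$x_i^h(k+1)=a\|x_i^h(k)\|O_{i,h+k+1}e+u_i^h(k)+y_i^h(k). \tag{C.3}$$

Let $H_k$ be the set of $h$ such that

$$\|d^h(t)\|_*\le2\epsilon\quad\text{and}\quad\|c_{h+t+1}(u^h(t))\|\le\epsilon\qquad\text{for all }t<k. \tag{C.4}$$

Only trajectories with $h\in H_k$ are continued at time $k$. They are admissible so far, so the bounds of Step 2 apply.

Define the record

$$Z^h(i)=\big(O_{ih},\dots,O_{i,h+k},\ y_i^h(0),\dots,y_i^h(k-1)\big).$$

It takes values in a finite set $\mathcal Z$ independent of $h$ and $J$. It has three properties.

(R1) Each of $x_i^h(k)$ and $u_i^h(k)$ has the form $X(i,Z^h(i))$, with $X$ independent of $h$. This follows from (C.3) by induction, since the controller is local.

(R2) As a function of the tuple $i$, $Z^h$ does not depend on coordinates $h+k+1,\dots,h+L$. Those coordinates were omitted from every $y^h(t)$ with $t<k$, and the coefficients $c_m(x^h(t))$ do not depend on $i$.

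(R3) Let $i^{(m)}$ be the tuple $i$ with the sign of $O_{im}$ reversed. Then

$$\sum_m\Pr_i\big[Z^h(i^{(m)})\ne Z^h(i)\big]=O(\sqrt J).$$

To prove (R3), note that the recorded matrices contribute at most $L+1$. The rest of the record is determined by a bounded number of threshold tests on coordinates of sums $\sum_mO_{im}c_m$. Replace $O_{im}$ by $\sigma_mO_{im}$ with independent uniform signs, which preserves the distribution, and condition on the matrices. Each test becomes a function $\phi(\sigma)\in\{\pm1\}$ that is monotone in each variable. Reversing $\sigma_m$ changes it with probability $|\mathbb E\,\phi\sigma_m|$. By the Bessel and Cauchy-Schwarz inequalities, these probabilities sum to at most $\sqrt J$. This is the standard influence bound [15].

**Step 4: Future directions are rarely anticipated.** Let $f^h$ denote either $x^h(k)$ or $u^h(k)$, and let $k<s\le L$. We claim that

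$$\sum_{h\in H_k}\|c_{h+s}(f^h)\|=O(J^{7/8}). \tag{C.5}$$

Write $f_i^h=X(i,Z^h(i))$ by (R1). Replace $X$ by zero wherever $\|X\|>\Lambda$, obtaining $\tilde X$ and $\tilde f^h$. This changes each coefficient by at most $C_1^2/\Lambda$. Choose unit vectors $e_h$ with $e_h^Tc_{h+s}(\tilde f^h)=\|c_{h+s}(\tilde f^h)\|$, and define

$$\chi_i^{h,z}=\mathbf 1[Z^h(i)=z]\,O_{i,h+s}e_h .$$

Then

$$\sum_{h\in H_k}\|c_{h+s}(\tilde f^h)\|=\sum_{z\in\mathcal Z}\mathbb E_i\,\tilde X(i,z)^T\sum_{h\in H_k}\chi_i^{h,z}\le\Lambda\sum_{z\in\mathcal Z}\Big\|\sum_{h\in H_k}\chi^{h,z}\Big\|_* .$$

Let $h'\ne h$. By (R2), reversing coordinate $h+s$ negates $\chi^{h,z}$. The same reversal leaves $\chi^{h',z}$ unchanged unless it changes $Z^{h'}$. Therefore

$$\big|\mathbb E_i(\chi_i^{h,z})^T\chi_i^{h',z}\big|\le\Pr_i\big[Z^{h'}(i^{(h+s)})\ne Z^{h'}(i)\big].$$

Summing over $h$ and $h'$ and using (R3) gives $\|\sum_h\chi^{h,z}\|_*^2\le J+O(J^{3/2})$. The left side of (C.5) is thus $O(J/\Lambda+\Lambda J^{3/4})$. Taking $\Lambda=J^{1/8}$ proves the claim.

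By (C.5) and Markov's inequality, all but $O(J^{7/8})$ indices $h\in H_k$ satisfy

$$\|c_{h+k+1}(u^h(k))\|\le\epsilon,\qquad\|c_{h+s}(x^h(k))\|\le\frac{\epsilon}{2bL}\quad(k<s\le L).$$

For such $h$, the terms omitted from $y^h(k)$ have total norm at most $\epsilon$. Rounding adds at most $\epsilon$, so $h\in H_{k+1}$. Since $|H_0|=J$, the set $H_L$ is nonempty for large $J$.

**Step 5: Growth.** Take $h\in H_L$ and put $s_k=e^Tc_{h+k}(x^h(k))$. Then $s_0=1$ and $s_k\le\mathbb E_i\|x_i^h(k)\|\le\|x^h(k)\|_*$. By (C.1) and (C.4),

$$s_{k+1}\ge a\,\mathbb E_i\|x_i^h(k)\|+2b\,s_k-3\epsilon\ge\lambda s_k-3\epsilon .$$

By (C.2), $\|x^h(L)\|_*>M(\rho^L+2\epsilon)$. This contradicts (8). ∎

## Appendix D.

*Proof of Theorem 4:* Let $o_i$ and $a_i\le\delta|x_i|_i$ be the center and radius of the smallest ball containing $\{A_i(w)x_i:w\in W_i(x_i)\}$. The function $y\mapsto\max_w|A_i(w)x_i-y|_i^2$ is $|y|_i^2$ plus a convex function, and it is minimized at $o_i$. It is therefore at least $a_i^2+|o_i-y|_i^2$. With $\bar f_i=o_i+B_i\bar u_i$, Lemma 2 gives

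$$\sum_i\Big(a_i^2+|\bar f_i+\tfrac12v_i|_i^2+\tfrac14|v_i|_i^2\Big)\le\gamma^2V(x). \tag{D.1}$$

Let the local law minimize the norm of $f_i=o_i+B_iu_i$. Then $\langle f_i,\bar f_i\rangle_i=|f_i|_i^2$, and so

$$|f_i+v_i|_i^2=|v_i|_i^2+4\langle f_i,\bar f_i+\tfrac12v_i\rangle_i-3|f_i|_i^2\le|v_i|_i^2+4|\bar f_i+\tfrac12v_i|_i^2 .$$

Write $\sum_ia_i^2=\alpha^2V(x)$, with $0\le\alpha\le\delta$. By (D.1), $\sum_i|f_i+v_i|_i^2\le4(\gamma^2-\alpha^2)V(x)$. Since $|x_i^+|_i\le a_i+|f_i+v_i|_i$, Minkowski's inequality gives

$$V(x^+)^{1/2}\le\big(\alpha+2\sqrt{\gamma^2-\alpha^2}\big)V(x)^{1/2}.$$

The factor is increasing for $\alpha\in[0,\gamma/\sqrt5]$, which proves (9). For optimality, apply Theorem 2 with $a=\delta$ and $b\uparrow\sqrt{\gamma^2-\delta^2}$. ∎

*Proof of Theorem 5:* (i) Apply the scheduled law at a state supported on subsystem $i$. This shows that the minimum in (10) is at most $\gamma|x_i|_i$.

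Let $\nu_i(x)=\max_w|\sum_{j\ne i}g_{ij}(w)x_j|_i$. Under either hypothesis, this is a seminorm that does not depend on $x_i$. At the state $x^S$ of Appendix A,

$$\sum_{i\notin S}\nu_i(x^S)^2\le\gamma^2V(x^S).$$

Taking expectations and using Jensen's inequality gives $\sum_i\nu_i(x)^2\le4\gamma^2V(x)$. Minkowski's inequality now gives the rate $\gamma+2\gamma$.

(ii) Use the network of Appendix B, with $J$ rules and membership bounds 0 and 1. The input is $u_i=(u_{i1},\dots,u_{iJ})$, with mean $\hat u_i=J^{-1}\sum_lu_{il}$. Put $\theta=1-2/J$ and $p^l=(\Pi-2\Pi_l)x$. Rule $l$ is

$$x_i^+=\theta x_i+u_{il}-\hat u_i-2p_i^l ,$$

with the diagonal block of the last term included in $A_i^l$.

If $x_i\ne0$, schedule $u_{il}=2p_i^l$. The mean of the $p^l$ is $\theta\Pi x$, so every rule gives $x_i^+=\theta(x-2\Pi x)_i$. If $x_i=0$, then $u_i=0$ and $\|x_i^+\|\le2\max_l\|p_i^l\|$. Applying Lemma 3(b) to each $p^l$ shows that this law has contraction rate $\gamma=1+\sqrt{32J/n}$.

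Now take any local law. At the state $x_i=O_{il}e$ with $e\in\mathcal E$, we have $p^l=-x$. Rule $l$ gives

$$x_i^+=(2+\theta)x_i+\kappa_{il}(x_i)-\hat\kappa_i(x_i).$$

Sum over $e$ and $l$, using again that $O_{il}$ permutes $\mathcal E$. For each fixed local state, the terms $\kappa_{il}-\hat\kappa_i$ sum to zero over $l$. Hence $\sum V(x^+)\ge(2+\theta)^2\sum V(x)$ for any $P_i$, and every local contraction rate is at least $3-2/J$. Choose $J$ large, and then $n$ large, so that $C\gamma<3-2/J$. ∎

## Reference

[1] M. Sarbaz, I. Zamani, M. Manthouri, A. Ibeas, "Decentralized robust interval type-2 fuzzy model predictive control for Takagi-Sugeno large-scale systems," arXiv:2108.13790, 2021.

[2] H. K. Lam, L. D. Seneviratne, "Stability analysis of interval type-2 fuzzy-model-based control systems," *IEEE Trans. Syst., Man, Cybern. B*, 38, 2008.

[3] H. K. Lam et al., "Control design for interval type-2 fuzzy systems under imperfect premise matching," *IEEE Trans. Ind. Electron.*, 61, 2014.

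[4] M. V. Kothare, V. Balakrishnan, M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, 32, 1996.

[5] W. Yang, G. Feng, T. Zhang, "Robust model predictive control for discrete-time Takagi-Sugeno fuzzy systems with structured uncertainties and persistent disturbances," *IEEE Trans. Fuzzy Syst.*, 22, 2014.

[6] C. Conte, C. N. Jones, M. Morari, M. N. Zeilinger, "Distributed synthesis and stability of cooperative distributed model predictive control for linear systems," *Automatica*, 69, 2016.

[7] G. Darivianakis, A. Georghiou, S. Shafiee, J. Lygeros, "A robust optimization approach to network control using local information exchange," arXiv:2405.00148, 2024.

[8] C. Langbort, J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Autom. Control*, 55, 2010.

[9] F. Farokhi, C. Langbort, K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, 49, 2013.

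[10] S. Rosenoer, "Distance estimates for von Neumann algebras," *Proc. Amer. Math. Soc.*, 86, 248–252, 1982.

[11] K. R. Davidson, R. H. Levene, "1-hyperreflexivity and complete hyperreflexivity," arXiv:math/0509182, 2005.

[12] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, 93, 1965.

[13] I. Pólik, T. Terlaky, "A survey of the S-lemma," *SIAM Review*, 49, 2007.

[14] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Advances in Neural Information Processing Systems*, 2016.

[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
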